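\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\hQ}{\widehat Q}
\newcommand{\hq}{\widehat q}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Mixed Linear Regression with Linear Sample Complexity\\ under Any Log-Concave Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mixed linear regression is NP-hard in the worst case. With Gaussian covariates it can be solved efficiently from a number of samples nearly linear in the dimension $k$, by algorithms that rely on exact formulas for Gaussian moments.

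We show that no such formulas are needed. The covariates may follow any unknown log-concave law, which may also be conditioned on an arbitrary unknown set of constant probability. For any fixed number of components, a polynomial-time initialization followed by alternating minimization recovers all the vectors exactly from $O(k)$ noiseless samples. The hidden constant is polynomial in the inverse of the smallest mixing weight, and does not depend on the norms, separation or linear independence of the vectors. There is no resampling. The method is stable under noise, and with one further step it attains the rate of least squares with known labels when the components are well separated. The main tool is a dimension-free lower bound on the variance of a quadratic polynomial under a log-concave measure.
\end{abstract}

\section{Introduction}

In \emph{mixed linear regression} we observe $N$ pairs $(x_i,y_i)\in\R^k\times\R$ with
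\[
y_i=\ip{x_i}{\beta^*_{z_i}}+w_i .
\]
The labels $z_i\in\{1,\dots,m\}$ are hidden, $w_i$ is noise, and the task is to find $\beta_1^*,\dots,\beta_m^*$. Each component needs at least $k$ samples, so a sample size linear in $k$ is the best possible.

Yi, Caramanis and Sanghavi \cite{YCS14} proved that the problem is NP-hard for general $x_i$, even with $m=2$ and no noise. They then took the $x_i$ to be standard Gaussian. In that case they recovered two unit vectors from $O(k\log^2k)$ samples, using a spectral initialization and a resampled form of alternating minimization (hard EM).

The Gaussian assumption was introduced to avoid hard instances, but the algorithm uses it far more precisely. If $p_j$ are the mixing weights and $Q=\sum_jp_j\beta_j^*\beta_j^{*\top}$, the initialization rests on the identity $\E[y^2xx^\top]=(\tr Q)I+2Q$. If $x$ is instead uniform on a cube, a multiple of the diagonal of $Q$ appears on the right, and the eigenvectors are biased. If the coordinates are dependent and their law is unknown, there is no formula, and $O(k)$ samples are too few to estimate the fourth moment tensor. One is left to ask whether efficient recovery from $O(k)$ samples is a feature of the problem or only of very special designs.

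\medskip\noindent{\bf Contribution of this paper:} We give one algorithm that works for every design whose law is at most $K$ times a log-concave probability measure. The algorithm knows neither of these laws. Examples are Gaussians with any mean and covariance, uniform measures on convex bodies, such designs with an intercept appended, and any of these conditioned on an arbitrary set of probability $1/K$. For any distinct $\beta_1^*,\dots,\beta_m^*$, exact recovery takes
\[
N=k\cdot{\rm poly}(K,1/p_{\min})
\]
noiseless samples, and polynomial time when $K$ and $p_{\min}=\min_jp_j$ are fixed. We also treat noise. Finally, we show that low-degree methods need a polynomial dependence on $K$, so that for such methods sub-Gaussian tails alone do not give linear sample complexity.

\subsection{Related Work}

For two components, Chen, Yi and Caramanis \cite{CYC14} obtained $O(k)$ samples by convex programming, for designs with independent sub-Gaussian coordinates. For more components, the global guarantees with nearly linear sample size that we know of assume Gaussian covariates. Those of \cite{YCS16,ZJD16} need linearly independent vectors. That of \cite{LL18} allows different covariances, but needs separation and has a sample bound with a term exponential in $m$. For the standard Gaussian design, the dependence on $m$ was reduced in \cite{CLS20,DK20}. Recently Cao, Qi and Wang \cite{CQW} obtained exact recovery without separation, with time and sample size a large polynomial in $k$ and $1/p_{\min}$. Their running time is better than ours when $m$ grows. Our outer loop, which shrinks a radius around a pruned list of candidates, follows \cite{DK20,CQW}.

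Two earlier methods allow general designs. The method of \cite{SJA16} requires the score function of the design. Chaganty and Liang \cite{CL13} regress $y^2$ and $y^3$ on tensor powers of $x$. They assume that the resulting moment matrices are well conditioned, and their sample bound is a higher power of $k$. We take from them the idea of regressing squared responses on $xx^\top$. To our knowledge, no efficient algorithm with nearly linear sample complexity was known for general log-concave designs, even for two arbitrary vectors.

Analyses of quadratic measurements typically bound $\E(x^\top Ax)^2$ below by a multiple of $\|A\|_F^2$. Such bounds hold for product measures under mild conditions \cite{KS20,GM22}, but they fail for log-concave measures. For example, let $x$ be isotropic and uniform on a product of two balls of dimension $k/2$, and let $A=I\oplus(-I)$. Then $\E(x^\top Ax)^2=O(1)$, while $\|A\|_F^2=k$. Theorem~\ref{thm:quad} is our substitute. We pass from a log-concave law to its truncations by polynomial anti-concentration, as in \cite{DGTZ18}.

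Local convergence of EM and its variants is well understood \cite{BWY17,GR20,KC20}, and our local argument is of a standard kind. See \cite{GPGR19} for a related analysis of max-affine regression under small-ball conditions.

\subsection{Notation}

We write $|v|$ for the Euclidean norm, $\|A\|$ and $\|A\|_*$ for the operator and nuclear norms, and $\sd$ for standard deviation. A random vector is isotropic if it has mean zero and identity covariance. Log-concave measures may be supported on affine subspaces. The letters $c,C$ denote positive absolute constants that may change from line to line.

The symbol $\hE$ is the average over the data. For functions of a single sample $(x,y,z,w)$, the symbols $\E$ and $\P$ refer to a fresh sample, with everything computed from the data held fixed. We put $\mu=\E x$, $\widehat\mu=\hE x$, $S=\E xx^\top$, $\Sigma=S-\mu\mu^\top$ and $|v|_S=(v^\top Sv)^{1/2}$.

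\section{Algorithms}

The algorithm is given a noise bound $\sigma\ge0$ and an integer $M\ge\max\{K,1/p_{\min}\}$. Thus $m\le M$, but $m$ need not be known. For a large absolute integer $C_0$, set
\[
L=(C_0M)^{10},\qquad \nu=L^{-26},\qquad \phi(t)=\min\{t,L\},\qquad \Psi(t)=\int_0^t\phi(s)\,ds .
\]
We first change coordinates linearly so that $\hE xx^\top=I$, and we undo this change at the end. All Euclidean norms in the algorithms and their analysis refer to these \emph{whitened} coordinates.

\medskip\noindent{\bf Algorithm 1 (EM).} Given vectors $b_1,b_2,\dots$, repeat the following two steps on the same data.
\begin{enumerate}
\item Assign each sample to an index $j$ minimizing $|y_i-\ip{x_i}{b_j}|$. Let $J_j$ be the set of samples assigned to $j$.
\item Replace each $b_j$ by a least squares fit on $J_j$.
\end{enumerate}

\subsection{Initialization}

{\bf Idea:} Without noise, $\E[y^2\mid x]=x^\top Qx$ under every design. We therefore fit a quadratic form to $y^2$, over the set
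\[
\mathcal Q=\{Q\succeq0:\ \tr Q\le1\}
\]
after rescaling. The trace bound makes $O(k)$ samples enough to predict $x^\top Qx$. A good prediction need not come from a good matrix, and this is where log-concavity enters. We prove that the fitted matrix is close to $Q$ in operator norm, except possibly in the direction of the mean of $x$. A grid search in its top eigenspace then locates the vectors.

This resolves the vectors only at the coarsest scale. To continue, we group nearby candidates and repeat the fit with residuals taken from the representative of each group. We discard every sample whose \emph{covariate} makes two groups hard to tell apart. Since this rule does not look at $y$, the labels remain independent of the retained covariates. A sample that is retained goes to the wrong group only on a tail event.

\medskip\noindent{\bf Algorithm 2 (one round of initialization).} The input is a radius $r>0$ and a list $\mathcal B$ of at most $M$ vectors.
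\begin{enumerate}
\item Join $b,b'\in\mathcal B$ if $|b-b'|\le Lr$, and call the connected components \emph{groups}. Choose a representative of each group, and let $\bar b$ be the representative of the group of $b$.
\item Let $g(x)=1$ if $|\ip{x}{b-b'}|>2\sqrt L\,r$ for all $b,b'$ in different groups, and $g(x)=0$ otherwise. For a sample $(x,y)$, let $b$ be the first element of $\mathcal B$ minimizing $|y-\ip xb|$, and put
\[
a(x,y)=\phi\Big(\big(y-\ip{x}{\bar b}\big)^2/(MLr)^2\Big).
\]
\item Approximately minimize the convex function $Q\mapsto\hE[g\cdot(\Psi(x^\top Qx)-a\,x^\top Qx)]$ on $\mathcal Q$. Precisely, find $\hQ\in\mathcal Q$ with
\begin{equation}\label{eq:opt}
\hE\big[g\cdot(\phi(x^\top\hQ x)-a)\;x^\top(\hQ-Q)x\big]\le\nu\qquad\text{for all }Q\in\mathcal Q .
\end{equation}
\item Let $\Pi$ be the projection onto $\widehat\mu^\perp$. Let $V$ be spanned by $\widehat\mu$ and the top $M$ eigenvectors of $\Pi\hQ\Pi$. (If $k\le M$, take $V=\R^k$.)
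\item For each representative $\bar b$, form an $r/(2L)$-net of $\{\bar b+v:v\in V,\ |v|\le MLr\}$. Keep a net point $u$ if at least $N/(4M)$ samples satisfy $|y_i-\ip{x_i}u|\le3r/L$.
\item Return a maximal set of kept points with pairwise distances greater than $r/4$.
\end{enumerate}

The Frank--Wolfe method achieves (\ref{eq:opt}) in $O(N/\nu)$ iterations \cite{Jaggi}. Indeed, $0\le x_i^\top Qx_i\le N$ and $\hE x^\top Qx\le1$ on $\mathcal Q$, so the curvature constant is at most $2N$. Each iteration computes one leading eigenvector. When $\mathcal B=\{0\}$, the first iteration from $Q=0$ uses a clipped version of the matrix $\hE[y^2xx^\top]$ of \cite{YCS14}. The later iterations correct its bias.

\medskip\noindent{\bf Algorithm 3 (the full procedure).} Start from $\mathcal B=\{0\}$ and $r=L(\max_i|y_i|+\sigma)$. In each round, replace $\mathcal B$ by the output of Algorithm 2 and halve $r$.
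\begin{itemize}
\item If $\sigma>0$, return $\mathcal B$ as soon as $r<\sigma/\nu$.
\item If $\sigma=0$, after each round run $\lceil5\log_2N\rceil$ iterations of Algorithm 1 on a copy of $\mathcal B$. Return the resulting vectors if together they fit every sample exactly and each of them fits more than $Mk$ samples.
\end{itemize}

\section{Main Results}

We assume that $m\ge2$, that the $\beta_j^*$ are distinct, and that the triples $(x_i,z_i,w_i)$ are independent copies of a triple $(x,z,w)$ with the following properties.
\begin{itemize}
\item[(A1)] $S$ is invertible, and there is a log-concave probability measure $\pi$ with $\P(x\in A)\le K\pi(A)$ for all Borel sets $A$.
\item[(A2)] $z$ is independent of $x$, and $\P(z=j)=p_j$.
\item[(A3)] $\P(|w|>t\sigma)\le2e^{-t}$ for all $t>0$. The noise may depend on $x$ and $z$.
\end{itemize}
Let $\Delta=\min_{j\ne l}|\beta_j^*-\beta_l^*|_S$ and $R=\max_j|\beta_j^*|_S$. Running times count real arithmetic operations and eigendecompositions.

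We begin by explaining why $K$ must enter the sample size. Let $\theta$ be a uniformly random unit vector. Let $x$ be standard Gaussian conditioned on $\big||\ip x\theta|-1\big|\le1/K$, and let $y=\pm\ip x\theta$ with a fair random sign. This is a two-component model satisfying (A1) with constant $O(K)$, and it is sub-Gaussian uniformly in $K\ge1$. Let $P_1$ be the law of $N$ samples from it. Let $P_0$ be the law in which the $y_i$ have the same distribution but the $x_i$ are independent standard Gaussians.

\begin{proposition}\label{prop:lower}
Let $D\ge1$, and let $k\to\infty$ with
\[
N=o\Big(\min\Big\{\frac{K^2k}{D\log k},\ \frac{k^2}{(D\log k)^2}\Big\}\Big).
\]
Let $F$ be any polynomial of degree at most $D$ in $x_1,\dots,x_N$ whose coefficients are square-integrable functions of $y_1,\dots,y_N$. Then $|\E_{P_1}F-\E_{P_0}F|\le o(1)\sd_{P_0}(F)$.
\end{proposition}

This is a variant of the lower bounds for a planted Boolean vector \cite{DDW21,MW21}, and we prove it in the appendix. It concerns only low-degree tests. Lattice methods can evade such bounds on exactly noiseless symmetric instances \cite{SZB21}, but they do not tolerate noise as our algorithm does.

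Our main result is the following.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), and let $N\ge M^Ck$. With probability at least $1-C/k$:
\begin{enumerate}
\item[(a)] If $\sigma=0$, Algorithm 3 returns exactly $\{\beta_1^*,\dots,\beta_m^*\}$.
\item[(b)] If $\sigma>0$, it returns a set of at most $m$ vectors whose Hausdorff distance from $\{\beta_1^*,\dots,\beta_m^*\}$ in the norm $|\cdot|_S$ is at most $M^C\sigma$.
\end{enumerate}
The running time is $M^{O(M)}N^{O(1)}\log\kappa$, where $\kappa=2+R/\Delta$ in (a) and $\kappa=2+R/\sigma$ in (b).
\end{theorem}

The exponent of $M$ in the sample size is absolute but large, and we have not tried to reduce it. Attaching random signs to the responses shows that part (a) also solves real phase retrieval from $O(k)$ measurements under these designs.

When the noise is centered and the components are separated, one more step gives the rate that least squares would have if the labels were known.

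\begin{theorem}\label{thm:rate}
In the setting of Theorem~\ref{thm:main}(b), suppose that $\E[w\mid x,z]=0$, that $\E[w^2\mid x,z]\le\sigma^2$, and that $\Delta\ge M^{C'}\sigma\log(N/k)$ for a large absolute constant $C'$. Using $N$ further samples, one can compute $\widehat\beta_1,\dots,\widehat\beta_m$ in polynomial time so that, after relabeling, for each $j$ and $t\ge1$,
\[
|\widehat\beta_j-\beta_j^*|_S\le CK^4\,t\,\sigma\sqrt{\frac{k}{p_jN}}
\]
with probability at least $1-t^{-2}-C/k$.
\end{theorem}

The geometric input is the next inequality. Its constant does not depend on the dimension.

\begin{theorem}\label{thm:quad}
Let $\xi$ be isotropic and log-concave, and let $f(\xi)=\xi^\top B\xi+\ip b\xi+b_0$. If the symmetric matrix $B$ has at most $m\ge1$ negative eigenvalues, then
\[
\|B\|^2\le Cm^2\,\|B\|_*\,\sd(f(\xi)).
\]
\end{theorem}

We apply it to $\hQ-Q$. This matrix has few negative eigenvalues because $\hQ\succeq0$ and $Q$ has low rank, and it has bounded nuclear norm because of the trace constraint.

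Theorem~\ref{thm:main} combines two statements. Both hold on one event $\mathcal E$ of probability at least $1-C/k$, simultaneously for all inputs. This is why samples can be reused.

\begin{proposition}\label{prop:round}
On $\mathcal E$, suppose that $r\ge\sigma/\nu$ and that every $\beta_j^*$ is within $r$ of the list $\mathcal B$. Then Algorithm 2 returns a set of at most $m$ vectors at Hausdorff distance at most $r/2$ from $\{\beta_1^*,\dots,\beta_m^*\}$.
\end{proposition}

\begin{proposition}\label{prop:em}
On $\mathcal E$, suppose that $\sigma=0$ and that $b_1,\dots,b_m$ satisfy ${\rm err}:=\max_j|b_j-\beta_j^*|\le\Delta/L^3$. Then each iteration of Algorithm 1 at least halves ${\rm err}$, and ${\rm err}=0$ after $\lceil5\log_2N\rceil$ iterations.
\end{proposition}

\section{Proofs}

We use the following known facts.
\begin{itemize}
\item[(F1)] Let $\xi$ be log-concave and let $f$ be a polynomial of degree at most $d\in\{1,2\}$ with $\E f(\xi)^2=1$. Then $\P(|f(\xi)|\le t)\le Ct^{1/d}$ \cite{CW01}. If $d=1$, then also $\P(|f(\xi)|>t)\le2e^{-ct}$ \cite{LV07}.
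\item[(F2)] Marginals and conditionals of log-concave laws are log-concave. A log-concave variable with standard deviation $s>0$ has density at most $1/s$. An isotropic log-concave density $\rho$ on $\R^d$ satisfies $\rho(u)\ge e^{-Cd}\sup\rho$ for $|u|\le1/9$ \cite[Section 5]{LV07}.
\item[(F3)] If $\xi$ is isotropic and log-concave in $\R^d$, then $\Var|\xi|^2\le Cd$ \cite{KL25}, and $\P(|\xi|>Ct\sqrt d)\le e^{-t\sqrt d}$ for $t\ge1$ \cite{Pao06}.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:quad}}

We first treat convex quadratics.

\begin{lemma}\label{lem:convex}
Let $\xi$ be log-concave and let $f(\xi)=\xi^\top B\xi+\ip b\xi+b_0$, where $B\succeq\lambda vv^\top$ and $\lambda\ge0$. Then $\sd(f(\xi))\ge\lambda\Var\ip\xi v/216$.
\end{lemma}

\begin{proof}
Let $s=\sd\ip\xi v$, which we may assume is positive. Let $t_-<t_+$ be the $1/3$ and $2/3$ quantiles of $\ip\xi v$. By (F2), $t_+-t_-\ge s/3$. The set $E=\{u:|f(u)-\E f|\le3\sd(f)\}$ has probability at least $8/9$. Hence each of
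\[
E_-=E\cap\{\ip uv\le t_-\},\qquad E_+=E\cap\{\ip uv\ge t_+\}
\]
has probability at least $2/9$. By log-concavity so does $(E_-+E_+)/2$, and this set therefore meets $E$. Choose $u_\pm\in E_\pm$ whose midpoint lies in $E$. Then
\[
6\sd(f)\ge\frac{f(u_+)+f(u_-)}2-f\Big(\frac{u_++u_-}2\Big)=\frac{(u_+-u_-)^\top B(u_+-u_-)}4\ge\frac{\lambda s^2}{36}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cond}
If $\xi=(U,Y)\in\R^{d-1}\times\R$ is isotropic and log-concave, then $\E\Var(Y\mid U)\ge c/d^2$.
\end{lemma}

\begin{proof}
Let $\rho$ be the density of $\xi$. For $v\in\{0,e_d/9\}$, where $e_d$ is the last coordinate vector, put $T_vu=(1-\tau)u+\tau v$. By log-concavity and (F2),
\[
\rho(T_vu)\ge\rho(u)^{1-\tau}\rho(v)^\tau\ge e^{-Cd\tau}\rho(u).
\]
The density of $T_v\xi$ at $T_vu$ is $(1-\tau)^{-d}\rho(u)$. So for $\tau=c/d$, the density of $T_v\xi$ is everywhere at most $2\rho$.

Let $F(U,Y)=Y-\E[Y\mid U]$. The points $T_0\xi$ and $T_{e_d/9}\xi$ differ only in the last coordinate, so $F(T_{e_d/9}\xi)-F(T_0\xi)=\tau/9$. Taking $L^2$ norms gives $\tau/9\le2\sqrt2\,(\E F(\xi)^2)^{1/2}$.
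\end{proof}

Now let $s=\sd(f(\xi))$, and write $B=B_+-B_-$ for the decomposition into positive and negative parts. Put $\lambda=\|B_+\|$.

\medskip\noindent{\bf Bounding $B_+$.} Suppose $\lambda>0$, and let $v$ be a top unit eigenvector of $B_+$. Let $U$ be the projection of $\xi$ onto the range of $B_-$, which has dimension at most $m$ and is orthogonal to $v$. Given $U$, the vector $\xi$ is log-concave and $\xi^\top B_-\xi$ is constant. Lemmas~\ref{lem:convex} and~\ref{lem:cond} give
\[
s\ge\E\sd(f\mid U)\ge c\lambda\,\E\Var(\ip\xi v\mid U)\ge c\lambda/m^2 .
\]
Thus $\lambda\le Cm^2s$.

\medskip\noindent{\bf Bounding $B_-$.} Let $P_t$ be the projection onto the eigenvectors of $B_+$ with eigenvalue greater than $t$, and let $n(t)$ be its rank. Then $B_+=\int_0^\lambda P_t\,dt$ and $\tr B_+=\int_0^\lambda n(t)\,dt$. Apply (F3) to each $P_t\xi$, and then the Cauchy--Schwarz inequality:
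\[
\sd(\xi^\top B_+\xi)\le C\int_0^\lambda\sqrt{n(t)}\,dt\le C\sqrt{\lambda\tr B_+}\le Cm\sqrt{s\|B\|_*}.
\]
The polynomial $\xi^\top B_+\xi-f(\xi)$ is convex, with quadratic part $B_-$. Lemma~\ref{lem:convex} therefore gives $\|B_-\|\le Cs+Cm\sqrt{s\|B\|_*}$.

\medskip
It follows that either $\|B\|\le Cm^2s$ or $\|B\|\le Cm\sqrt{s\|B\|_*}$. Since $\|B\|\le\|B\|_*$, each alternative implies the theorem. \qed

\subsection{The event $\mathcal E$}

Let $S_\pi$ and $\Sigma_\pi$ be the second moment and covariance matrices of $\pi$. Then
\begin{equation}\label{eq:compare}
S\preceq KS_\pi,\qquad \Sigma\preceq K\Sigma_\pi,\qquad \Sigma_\pi\preceq S_\pi\preceq CK^2S .
\end{equation}
The first two relations follow directly from (A1). For the last, (A1) and (F1) show that $|\ip xv|\ge(c/K)(v^\top S_\pi v)^{1/2}$ with probability at least $1/2$. Combining (\ref{eq:compare}) with (F1), for $|v|_S=1$ we obtain
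\begin{equation}\label{eq:linear}
\P(|\ip xv|\le t)\le CK^2t,\qquad \P(|\ip xv|>t)\le2Ke^{-ct/K}.
\end{equation}
We have $\sqrt L/K\ge L^{2/5}$, and $C_0$ is large. So for $|v|_S\le2$,
\begin{equation}\label{eq:tail}
\P(|\ip xv|>\sqrt L/2)\le\nu,\qquad \E(\ip xv^2-L)_+\le\nu .
\end{equation}

Let $\mathcal H$ be the class of functions
\[
g\cdot(\phi(q')-a)(\phi(q')-\phi(q)).
\]
Here $q,q'$ are sums of at most $\nu^{-2}$ squares of linear forms in $x$. The functions $g,a$ are defined as in step 2 of Algorithm 2, from any $r>0$, any list of at most $M$ vectors, and any grouping of the list with representatives.

\begin{lemma}\label{lem:event}
If $N\ge M^Ck$, there is an event $\mathcal E$ of probability at least $1-C/k$ on which the following hold in whitened coordinates.
\begin{itemize}
\item[(E1)] $\|S-I\|\le\nu$ and $|\mu-\widehat\mu|\le\nu$.
\item[(E2)] For all $v,t,j$, the events $\{|\ip xv|\le t\}$, $\{z=j,\ |\ip xv|>t\}$ and $\{|y-\ip xv|\le t\}$ have empirical frequencies within $\nu$ of their probabilities.
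\item[(E3)] $|\hE h-\E h|\le2L^2\nu$ for all $h\in\mathcal H$.
\item[(E4)] $\hE(x^\top Qx-L)_+\le3L\nu$ for all $Q\in\mathcal Q$.
\item[(E5)] Any $k$ of the $x_i$ are linearly independent. For all $i$ and $j\ne l$, we have $|w_i|\le N\sigma$ and $|\ip{x_i}{\beta_j^*-\beta_l^*}|\ge\Delta/N^3$.
\end{itemize}
\end{lemma}

The proof is in the appendix. By (E1), the norms $|\cdot|$ and $|\cdot|_S$ agree within a factor $\sqrt2$. In the next two subsections, the constants $c,C$ do not depend on $C_0$.

\subsection{Proof of Proposition \ref{prop:round}}

For each $j$, choose $b_j\in\mathcal B$ with $|b_j-\beta_j^*|\le r$. Define
\[
u_j=\frac{\beta_j^*-\bar b_j}{MLr},\qquad Q=\sum_jp_ju_ju_j^\top,\qquad q(x)=x^\top Qx,\qquad \hq(x)=x^\top\hQ x .
\]
A group has diameter at most $(M-1)Lr$, so $|u_j|\le1$. Hence $Q\in\mathcal Q$, and $Q$ has rank at most $M$.

\medskip\noindent{\bf Step 1: the regression is almost correctly specified.} Let $F$ be the event $|y-\ip x{b_z}|>\sqrt L\,r$. By (\ref{eq:tail}), (A3) and $\sigma\le\nu r$, we have $\P(F)\le2\nu$.

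Outside $F$, the element $b$ selected in step 2 satisfies $|\ip x{b-b_z}|\le2\sqrt L\,r$. If also $g(x)=1$, then $b$ is in the group of $b_z$, and so
\[
a=\phi\big((\ip x{u_z}+w/(MLr))^2\big).
\]
The map $t\mapsto\phi(t^2)$ is $2\sqrt L$-Lipschitz with values in $[0,L]$. Therefore
\[
\E\big[g\,|a-\ip x{u_z}^2|\big]\le L\,\P(F)+\frac{2\sqrt L\,\E|w|}{MLr}+\E(\ip x{u_z}^2-L)_+\le CL\nu .
\]
By (A2), $\E[\ip x{u_z}^2\mid x]=q(x)$. By convexity and (\ref{eq:tail}), $\E(q-L)_+\le\nu$. Since $g$ depends only on $x$, we conclude that
\begin{equation}\label{eq:spec}
\E\Big[g\,\big|\E[a\mid x]-\phi(q)\big|\Big]\le CL\nu .
\end{equation}

\noindent{\bf Step 2: $\hq$ predicts $q$.} For a nonnegative function $f$ of $x$, put
\[
h_f=g\cdot(\phi(f)-a)(\phi(f)-\phi(q)).
\]
Note that $|h_f-h_{f'}|\le2L|f-f'|$. Using $\phi(t)=t-(t-L)_+$, then (\ref{eq:opt}) and (E4), we get
\[
\hE h_{\hq}\le\nu+L\,\hE(\hq-L)_++L\,\hE(q-L)_+\le CL^2\nu .
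\]

The matrix $\hQ$ may have full rank, so we approximate it by Maurey's sampling argument. Let $n=\nu^{-2}$, draw $\gamma_1,\dots,\gamma_n$ independently from $\mathcal N(0,\hQ)$, and put $q'(x)=n^{-1}\sum_s\ip x{\gamma_s}^2$. For every $x$, the mean of $|q'(x)-\hq(x)|$ over these draws is at most $\sqrt2\,\nu\,\hq(x)$. Since $\hE\hq\le1$ and $\E\hq\le2$, some draw satisfies
\[
\hE|q'-\hq|+\E|q'-\hq|\le5\nu .
\]
Now $h_{q'}\in\mathcal H$, so (E3) and the Lipschitz bound give $\E h_{\hq}\le CL^2\nu$. Together with (\ref{eq:spec}), this yields
\[
\E\big[g\,(\phi(\hq)-\phi(q))^2\big]=\E h_{\hq}+\E\big[g\,(a-\phi(q))(\phi(\hq)-\phi(q))\big]\le CL^2\nu=CL^{-24}.
\]

Elements of different groups are more than $Lr$ apart, so (\ref{eq:linear}) gives $\P(g=0)\le CM^2K^2/\sqrt L\le1/4$. Also $\P(\max\{q,\hq\}>L)\le4/L\le1/4$. By Markov's inequality,
\begin{equation}\label{eq:predict}
\P\big(|\hq-q|\le CL^{-12}\big)\ge1/4 .
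\end{equation}

\noindent{\bf Step 3: $\hQ$ is close to $Q$.} By (A1), the event in (\ref{eq:predict}) has $\pi$-measure at least $1/(4K)$. As $\hq-q$ is a quadratic polynomial, (F1) gives
\[
\|\hq-q\|_{L^2(\pi)}\le CK^2L^{-12}.
\]
A vector with law $\pi$ can be written as $\mu_\pi+\Sigma_\pi^{1/2}\xi$ with $\xi$ isotropic and log-concave. (If $\Sigma_\pi$ is singular, use independent Gaussian coordinates on its kernel.) Put $A=\hQ-Q$. As a polynomial in $\xi$, the function $\hq-q$ has quadratic part $B=\Sigma_\pi^{1/2}A\Sigma_\pi^{1/2}$. This matrix has at most $M$ negative eigenvalues, and $\|B\|_*\le CK^2$ by (\ref{eq:compare}). Theorem~\ref{thm:quad} gives $\|B\|\le CM^3L^{-6}$.

Because $\Sigma\preceq K\Sigma_\pi$, we have $\Sigma^{1/2}=\Sigma_\pi^{1/2}W$ for some $W$ with $\|W\|^2\le K$. Thus $\|\Sigma^{1/2}A\Sigma^{1/2}\|\le CM^4L^{-6}$.

Let $v$ be a unit vector orthogonal to $\widehat\mu$. By (E1), the vector $\Sigma v=Sv-\mu\ip\mu v$ is within $3\nu$ of $v$. Since $\|A\|\le1$,
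\[
|v^\top Av|\le|(\Sigma v)^\top A(\Sigma v)|+C\nu\le CM^4L^{-6}=:\eta .
\]
In other words, $\|\Pi\hQ\Pi-\Pi Q\Pi\|\le\eta$. By Weyl's inequality, all eigenvalues of $\Pi\hQ\Pi$ after the top $M$ are at most $\eta$. Every unit vector $v\perp V$ therefore satisfies
\[
p_j\ip v{u_j}^2\le v^\top Qv\le2\eta .
\]
So the distance from $\beta_j^*$ to $\bar b_j+V$ is at most
\[
MLr\sqrt{2M\eta}\le CM^{7/2}L^{-2}r\le r/(2L).
\]
The projection of $\beta_j^*-\bar b_j$ onto $V$ has norm at most $MLr$. Hence some net point lies within $r/L$ of $\beta_j^*$.

\medskip\noindent{\bf Step 4: selecting net points.} By (A3), $\P(|w|>r/L)\le\nu$. If $|u-\beta_j^*|\le r/L$, Chebyshev's inequality gives $\P(|\ip x{u-\beta_j^*}|\le2r/L)\ge1/2$. Then $\P(|y-\ip xu|\le3r/L)\ge1/(2M)-\nu$, and $u$ is kept by (E2).

If instead $u$ is more than $r/8$ from every $\beta_j^*$, then (\ref{eq:linear}) gives $\P(|y-\ip xu|\le3r/L)\le CK^2/L+\nu$. By (E2), such a point is rejected.

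Thus every returned point is within $r/8$ of a true vector. No two returned points are within $r/8$ of the same one, so there are at most $m$ of them. By maximality, every $\beta_j^*$ is within $r/L+r/4\le r/2$ of a returned point. \qed

\subsection{Proof of Proposition \ref{prop:em}}

Put $d_j=b_j-\beta_j^*$. If a sample with label $l$ is assigned to $j\ne l$, then $|\ip{x_i}{\beta_l^*-b_j}|\le|\ip{x_i}{d_l}|$, and so
\begin{equation}\label{eq:wrong}
|\ip{x_i}{\beta_l^*-\beta_j^*}|\le|\ip{x_i}{d_j}|+|\ip{x_i}{d_l}| .
\end{equation}
Either the left side is at most $2\Delta/L^2$, or a term on the right exceeds $\Delta/L^2$. We count the first case with (\ref{eq:linear}) and (E2), and the second with $\hE\ip x{d_j}^2\le\Delta^2/L^6$. The set $T$ of misassigned samples therefore has size at most $CM^4N/L^2$. By (E4), every unit vector $v$ satisfies
\[
\sum_{i\in T}\ip{x_i}v^2\le L|T|+3L\nu N\le CM^4N/L .
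\]
On $J_j$, the residual $y_i-\ip{x_i}{\beta_j^*}$ vanishes unless $i\in T$. By (\ref{eq:wrong}),
\[
\sum_{i\in J_j}(y_i-\ip{x_i}{\beta_j^*})^2\le2\sum_l\sum_{i\in T}\ip{x_i}{d_l}^2\le CM^5N\,{\rm err}^2/L .
\]

Next, fix a unit vector $v$. By (\ref{eq:linear}) and (E2), at least $(1/(2M)-\nu)N$ samples have label $j$ and $|\ip{x_i}v|>c/K^2$. At least $N/(4M)$ of these lie outside $T$, and hence in $J_j$. Thus
\[
\sum_{i\in J_j}x_ix_i^\top\succeq cNM^{-5}I .
\]
The new least squares fit therefore has squared error at most $CM^{10}{\rm err}^2/L\le{\rm err}^2/4$.

After $\lceil4\log_2N\rceil$ iterations we have ${\rm err}\le\Delta/(L^3N^4)$. Since $|x_i|\le\sqrt N$, inequality (\ref{eq:wrong}) would then contradict (E5). All assignments are now correct, and the next iterate is exact. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Work on $\mathcal E$. Let $Y=\max_i|y_i|$, and let $r_0=L(Y+\sigma)$ be the initial radius. If $|\beta_j^*|>r_0$ for some $j$, then (\ref{eq:linear}) and (A3) give
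\[
\P(|y|>Y)\ge p_j\,\P\big(|\ip x{\beta_j^*}|>Y+\sqrt L\,\sigma\big)-2e^{-\sqrt L}\ge\frac{1-CK^2/\sqrt L}M-2e^{-\sqrt L}>\nu .
\]
This contradicts (E2). So every $\beta_j^*$ is within $r_0$ of the initial list, and in particular $r_0>0$. Also $Y\le\sqrt{2N}R+N\sigma$.

By Proposition~\ref{prop:round} and induction, the list always has at most $m$ elements and is within Hausdorff distance $r$ of the true vectors. If $\sigma>0$, the algorithm stops after $O(\log(N\kappa))$ rounds with $r<L^{26}\sigma$. This proves (b).

If $\sigma=0$, then $r\le\Delta/L^3$ after $O(\log(N\kappa))$ rounds. The list then has exactly one element near each $\beta_j^*$, and Proposition~\ref{prop:em} produces the true vectors. They pass the stopping test, since each component has at least $N/(4M)>Mk$ samples.

No other set can pass the test at an earlier round. A vector that fits more than $Mk$ samples fits $k$ samples of one component, so it equals that component by (E5). Also by (E5), no sample is fitted by a true vector other than its own. Hence all $m$ true vectors must be present. This proves (a).

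The nets in one round have $M^{O(M)}$ points, and all other steps take time $N^{O(1)}$. \qed

\subsection{Proof of Theorem \ref{thm:rate}}

Condition on the first sample and on $\mathcal E$, and keep its whitened coordinates. The output of Algorithm 3 consists of $b_1,\dots,b_m$ with $|b_j-\beta_j^*|\le r:=\sigma/\nu$. Let $\widehat\Delta=\min_{j\ne l}|b_j-b_l|$, which is at least $\Delta/2$, and put
\[
G=\{x:\ |\ip x{b_j-b_l}|>\widehat\Delta/L\text{ for all }j\ne l\}.
\]
We obtain the $\widehat\beta_j$ by one iteration of Algorithm 1 on the new samples whose covariates lie in $G$.

By (\ref{eq:linear}), $\P(x\in G)\ge3/4$. A sample with $x\in G$ can be misassigned only if $|y-\ip x{b_z}|>\Delta/(4L)$. This event has probability at most
\[
\delta:=4K\exp\big(-c\Delta/(KLr)\big).
\]
For large $C'$, the assumption on $\Delta$ gives $\delta\le1/(8M)$ and $K^2r\delta^{1/4}\le\sigma\sqrt{k/(MN)}$.

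Fix $j$. Let $J$ be the set of retained samples assigned to $j$, and let $J^*$ be the set of retained samples with label $j$. The normal equations read
\[
H(\widehat\beta_j-\beta_j^*)=\sum_{i\in J^*}w_ix_i+\sum_i\zeta_ix_i,\qquad H=\sum_{i\in J}x_ix_i^\top .
\]
Here $\zeta_i=-w_i$ on $J^*\setminus J$, $\zeta_i=y_i-\ip{x_i}{\beta_j^*}$ on $J\setminus J^*$, and $\zeta_i=0$ elsewhere.

For each unit vector $v$, a sample belongs to $J\cap J^*$ and satisfies $|\ip xv|>c/K^2$ with probability at least $p_j/2-\delta$. Apply facts (F4) and (F5) of the appendix to the new samples, as in the proof of Lemma~\ref{lem:event}. With probability at least $1-C/k$, they give $H\succeq cp_jNK^{-4}I$ and $\sum_ix_ix_i^\top\preceq2NI$.

The terms of $\sum_{J^*}w_ix_i$ are independent and centered, so its expected squared norm is at most $2\sigma^2p_jNk$. On $J\setminus J^*$, the assignment rule gives
\[
|\zeta_i|\le|y_i-\ip{x_i}{b_{z_i}}|+|\ip{x_i}{b_j-\beta_j^*}| .
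\]
By (\ref{eq:linear}), (A3) and the Cauchy--Schwarz inequality, $\E\zeta_i^2\le CK^4r^2\sqrt\delta\le C\sigma^2p_jk/N$. Moreover, $|\sum_i\zeta_ix_i|^2\le2N\sum_i\zeta_i^2$ on the event above.

By Markov's inequality, outside a further event of probability $t^{-2}$, the right side of the normal equations has norm at most $Ct\sigma\sqrt{p_jNk}$. The lower bound on $H$ completes the proof. \qed

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:lower}}

We use the Hermite expansion for single-index models, as in \cite{DPLB24}. Let $h_s$ be the orthonormal Hermite polynomials. Put $\psi_s(y)=\E[h_s(\ip x\theta)\mid y]$ and $\lambda_s=\E\psi_s(y)^2$.

Tested against polynomials in $x$, one planted sample has likelihood ratio $\sum_s\psi_s(y)h_s(\ip x\theta)$. For standard Gaussian $x$, the mean of $h_s(\ip x\theta)h_{s'}(\ip x{\theta'})$ is $\ip\theta{\theta'}^s$ if $s=s'$, and zero otherwise. It follows that
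\[
\sup_F\frac{(\E_{P_1}F-\E_{P_0}F)^2}{\Var_{P_0}F}=\E\,\Phi(\ip\theta{\theta'})-1 .
\]
Here $\theta'$ is an independent copy of $\theta$, and $\Phi(t)$ is the part of $(\sum_s\lambda_st^s)^N$ of degree at most $D$.

Given $y$, the variable $\ip x\theta$ is uniform on $\{y,-y\}$. Thus $\lambda_s=0$ for odd $s$, and $\lambda_2=\E(y^2-1)^2/2\le C/K^2$. Cram\'er's bound $|h_s(y)|\le Ce^{y^2/4}$ and $|y|\le2$ give $\lambda_s\le C$ for all $s$.

Let $t_0^2=2D(\log k)/k$, which tends to zero by the assumption on $N$. The polynomial $\Phi$ is even and has nonnegative coefficients. So for $|t|\le t_0$,
\[
\Phi(t)\le\exp\big(CN(t_0^2/K^2+t_0^4)\big)=1+o(1).
\]
For $t_0<|t|\le1$, we have $\Phi(t)\le t_0^{-D}\Phi(t_0)\le2k^{D/2}$. Finally, $\P(|\ip\theta{\theta'}|>t_0)\le2e^{-kt_0^2/2}=2k^{-D}$. Hence $\E\,\Phi(\ip\theta{\theta'})\le1+o(1)$. \qed

\subsection{Proof of Lemma \ref{lem:event}}

We need two more known results.
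\begin{itemize}
\item[(F4)] Let $X_1,\dots,X_N$ be independent copies of $X\in\R^d$, with $N\ge d$, and let $\Lambda\ge1$. Suppose that $\ip Xv$ has sub-exponential norm at most $\Lambda$ for all unit $v$, and that $\P(\max_i|X_i|>\Lambda(Nd)^{1/4})\le e^{-\sqrt d}$. Then $\|\hE XX^\top-\E XX^\top\|\le C\Lambda^2\sqrt{d/N}$ with probability at least $1-2e^{-c\sqrt d}$ \cite{ALPT11}.
\item[(F5)] Suppose a family of sets is defined by a fixed Boolean formula in $s$ polynomial inequalities of bounded degree, with $n$ real parameters. Then it has VC dimension $O(n\log(2s))$ \cite{GJ95}. For a family of VC dimension at most $d$, with probability at least $1-e^{-d}$, all empirical frequencies are within $C\sqrt{d/N}$ of the probabilities. This is the VC law of large numbers \cite[Section 8.3]{Ver18} combined with the bounded differences inequality.
\end{itemize}

For (E1), choose coordinates in which $S=I$, and apply (F4) to $X=(1,x)$. By (\ref{eq:linear}), its marginals have sub-exponential norm at most $CK^2$. By (A1), (\ref{eq:compare}) and (F3),
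\[
\P\big(\max_i|x_i|>CKt\sqrt k\big)\le NKe^{-t\sqrt k}\qquad(t\ge1).
\]
Taking $t=CK(N/k)^{1/4}$ verifies the hypothesis of (F4) with $\Lambda=CK^2$. So $\hE xx^\top$ and $\widehat\mu$ are within $CK^4\sqrt{k/N}\le\nu/4$ of their expectations. Whitening gives (E1).

The families in (E2) and (E3) are unchanged by linear changes of coordinates, so whitening does not affect them. Those in (E2) have VC dimension $O(Mk)$. A function $h\in\mathcal H$ is described by $O(k\nu^{-2})$ real parameters: the list, a representative for each element, a threshold for each pair, the scale $1/(MLr)$, and the linear forms. A negative threshold encodes a pair in the same group. The condition $h>s$ is a fixed Boolean formula in $O(M^2)$ polynomial inequalities of bounded degree.

By (F5), when $N\ge M^Ck$, all these events have frequencies within $\nu$ of their probabilities, except with probability $Ce^{-k}$. This gives (E2). Since $|h|\le L^2$, integrating over $s$ gives (E3).

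The left side of (E4) is convex in $Q$ and vanishes at $Q=0$, so it suffices to take $Q=vv^\top$ with $|v|=1$. By (E1), (E2) and (\ref{eq:tail}),
\[
\hE(\ip xv^2-L)_+=1-\hE\phi(\ip xv^2)\le\E\ip xv^2-\E\phi(\ip xv^2)+\nu+L\nu\le3L\nu .
\]

Finally, (\ref{eq:linear}) shows that every proper linear subspace has probability zero. Hence any $k$ of the $x_i$ are almost surely linearly independent. By (\ref{eq:linear}), (A3) and a union bound, the rest of (E5) fails with probability at most $CM^2K^2/N^2+2Ne^{-N}\le C/k$. \qed

\end{document}
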